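\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\Nin}{N^{\mathrm{in}}}
\newcommand{\Nout}{N^{\mathrm{out}}}

\title{The Price of Multiple Optimal Arms in Multi-Armed Bandits:\\
Tight Polynomial Regret after Two Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether multiple optimal arms can make a multi-armed bandit harder. For i.i.d.\ losses, \citet{ito} and \citet{jin} showed that best-of-both-worlds algorithms keep their logarithmic regret when optimal arms are tied. We show that ties have a polynomial price as soon as the loss distribution may change twice, even though regret is measured against the best fixed arm. Suppose that there are $S\ge3$ stationary segments, that all nonzero gaps are at least $\Delta$, and that the number of arms is a constant larger than two. If each segment has a unique optimal arm, regret logarithmic in $T$ is attainable. With ties, the minimax regret is $\widetilde\Theta(S^{3/4}T^{1/4}/\sqrt\Delta)$ for all $S\le(T\Delta^2)^{1/5}$. Moreover, every algorithm with logarithmic regret on tied i.i.d.\ instances has regret $\widetilde\Omega(T^{1/3})$ after two changes. We determine the whole trade-off between these two rates up to logarithmic factors. It is attained by a new algorithm that is also nearly optimal for adversarial losses, whereas the algorithms of \citet{jin} suffer $\widetilde\Omega(\sqrt T)$ regret when a single tie breaks.
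\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a learner pulls one of $K$ arms in each of $T$ rounds, sees only the loss of that arm, and competes with the best fixed arm. A best-of-both-worlds (BOBW) algorithm has regret of order $\log T$ for i.i.d.\ losses and about $\sqrt T$ for arbitrary losses \citep{bubeck}. Follow-the-Regularized-Leader (FTRL) has this property \citep{wei,zimmert}, but the first analyses required a unique optimal arm. \citet{ito} removed that assumption for Tsallis-INF, and \citet{jin} removed it for a large family of regularizers.

These results suggest that uniqueness is only a technical convenience. One difference remains, however. When the losses depart from the i.i.d.\ model, the bounds for tied arms contain an additional term that can be linear in the size of the departure, and \citet{jin} ask whether it can be improved. Some loss is unavoidable if two nominally tied arms differ by $T^{-1/2}$ throughout, since that is the classical hard instance \citep{auer}. It is much less clear what happens when \emph{every gap is either zero or large in every round}.

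We answer this question for instances made of a few i.i.d.\ segments, each of which would have logarithmic regret by itself. To our knowledge, the only bounds available for this class were $\Omega(\log T)$ and $O(\sqrt{KT})$. Our results are as follows; see also Table~\ref{tab}.

\begin{itemize}
\item \emph{Lower bounds.} An algorithm with regret $R$ on one particular tied i.i.d.\ instance has regret $\widetilde\Omega((T/(R\Delta^2))^{1/3})$ on an instance with two change points and all nonzero gaps at least $\Delta$. With $3\le S\le(T\Delta^2)^{1/5}$ segments, every algorithm has regret $\widetilde\Omega(S^{3/4}T^{1/4}/\sqrt\Delta)$. Three arms suffice.
\item \emph{Matching upper bounds.} A new algorithm attains both rates, including their dependence on $S$ and $\Delta$. Its regret is $O(\sqrt{KT\log T}+R)$ for arbitrary losses. When one arm is optimal throughout, its regret is $R$ plus the sum of the logarithmic bounds of the segments, however ties form or break.
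\item \emph{Comparison.} Ties are the cause of the polynomial rates: under uniqueness, a variant of the algorithm has logarithmic regret. The FTRL algorithms of \citet{jin} have regret $\widetilde\Omega(\sqrt T)$ on our class. Hence their exponent can be improved from $1/2$ to $1/3$, and no further without giving up their i.i.d.\ guarantee.
\end{itemize}

\begin{table}[t]
\centering
\caption{Attainable regret for fixed $K\ge3$, $S\ge3$ and $\Delta\le1/8$. The last column is restricted to algorithms with $O(\log T)$ regret on i.i.d.\ instances, including tied ones. The algorithms of \citet{jin} have regret $\widetilde\Theta(\sqrt T)$ in the last two rows.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Optimal arms & Any algorithm & BOBW algorithms\\
\midrule
Unique in each segment & $O(\log T)$ & $O(\log T)$\\
Ties allowed, one arm optimal throughout & $O(\log T)$ & $O(\log T)$\\
Ties allowed & $\widetilde\Theta(T^{1/4})$ & $\widetilde\Theta(T^{1/3})$\\
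\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques}
In the hard instance, arms 1 and 2 are tied and arm 3 is worse. During a hidden window of length $L$, arm 3 becomes the best arm, and arms 1 and 2 separate by about $L^{-1/2}$. All nonzero gaps remain large. Because of the tie outside the window, this small separation decides which arm is best overall, and the learner loses about $\sqrt L$ against that arm. Its only remedy is to find the window and earn negative regret from arm 3. With an exploration budget $R$, it succeeds with probability about $RL/T$ and then earns about $L$. The two effects balance at $L=(T/R)^{2/3}$. The proof must control an event of polynomially small probability up to a constant factor, because the learner could use arms 1 and 2 to decide when to explore. We therefore bound a moment of order $\log T$ of the likelihood ratio.

The algorithm has two parts. The first is a learner whose regret splits over \emph{every} partition of the horizon, with no contribution from arms that are optimal in the current segment. This handles ties directly, without a time-varying projection or a comparison of Bregman divergences. The second part runs rare and cheap trials against the first, and converts its mistakes into negative regret. It is analyzed by counting last-passage times of a fixed path.

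\paragraph{Related work}
The closest works are those of \citet{ito} and \citet{jin}. In stationary problems, many optimal arms can even help \citep{deheide,ji}. Work on piecewise-stationary bandits mostly concerns dynamic regret, where the comparator changes with the segment. The idea of hiding a window in which a rarely pulled arm improves is due to \citet{garivier}; see also \citet{daniely}. Against a fixed comparator, such a window can by itself only help the learner, and in our construction it serves to keep the gaps large. Sums of logarithmic segment bounds are known for rotting bandits \citep{seznec} and for environments with a safe arm \citep{suk}, without a guarantee for arbitrary losses.

Negative regret has been used to pay for exploration or for estimation error by \citet{dani}, \citet{chiang} and \citet{qian}. Our trials resemble the probe-and-stay strategy that \citet{qian} use for deterministic losses. Our first learner uses the Prod update \citep{cesa}, mixtures over learning rates and starting times \citep{koolen,jun}, confidence-rated experts \citep{gaillard}, and the stationary-distribution construction of \citet{blum}. Sampling an arm inversely to the evidence against it is in the spirit of \citet{honda}.

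\section{Preliminaries}

There are $K\ge2$ arms and a known horizon $T\ge K$. In round $t$ the environment chooses $\ell^t\in[0,1]^K$, and the learner simultaneously chooses $i^t\in[K]$ and observes $\ell^t_{i^t}$. The pseudo-regret is
\[
\Reg^T=\E\sum_{t=1}^T\big(\ell^t_{i^t}-\ell^t_{i^\star}\big),\qquad i^\star\in\arg\min_i\E\sum_{t=1}^T\ell^t_i .
\]
We write $\E^t$ for expectation given the history before round $t$, $\mu^t=\E^t[\ell^t]$, $e_i$ for the $i$th basis vector, and $x_+=\max\{x,0\}$. Tildes in asymptotic notation hide powers of $\log T$.

\paragraph{Adversarial setting versus piecewise-stationary setting}
In the adversarial setting, $\ell^t$ may depend arbitrarily on the past. In the piecewise-stationary setting, the loss vectors are independent with distributions fixed in advance, and $[T]$ splits into intervals $I_1,I_2,\dots$, called segments, on each of which $\mu^t$ is constant. The learner does not know the segments. For $t\in I_s$ define
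\[
\Delta_{s,i}=\mu^t_i-\min_j\mu^t_j,\qquad V_s=\{i:\Delta_{s,i}>0\},\qquad G_s=\sum_{i\in V_s}\frac1{\Delta_{s,i}} .
\]
For $\Delta\in(0,1]$, let $\cE(S,\Delta)$ be the class of instances with at most $S$ segments in which every nonzero gap is at least $\Delta$.

\paragraph{Uniqueness assumption}
An arm is \emph{optimal} in segment $s$ if $\Delta_{s,i}=0$. An instance satisfies \emph{uniqueness} if each segment has exactly one optimal arm, which may differ between segments.

\section{Algorithms and Results}

The algorithm is built from \emph{accounts}. Let $\cD=\{2^{-r}:r=3,\dots,3+\lceil\log_2T\rceil\}$. An account has one bettor for each $(\tau,\delta)\in[T]\times\cD$, with initial wealth $1/(T|\cD|)$. In round $t$ the account receives a payoff $y\in[-4,4]$, and each bettor with $\tau\le t$ multiplies its wealth by $1+\delta y$. The \emph{stake} of the account in that round is the sum, over these bettors, of $\delta$ times the wealth before the update. Thus the total wealth starts at $1$, stays positive, and changes by the stake times the payoff. We keep one account for each arm and one for each ordered pair of arms.

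\begin{framed}
\noindent\textbf{Algorithm 1.} Input: a rate $\rho\in(0,1]$ and an integer target $B\ge1$ with $\rho(B-1)\le1/2$.

\smallskip\noindent In each round $t$ (most superscripts $t$ are omitted):
\begin{enumerate}
\item Let $X_i$ and $Y_{ik}$ be the stakes of the accounts $i\in[K]$ and $(i,k)\in[K]^2$. Let $A>1$ solve $\frac1A+\sum_i\frac1{A+X_i}=1$, and set $a_i=\frac A{A+X_i}$.
\item Let $q$ be the stationary distribution of the continuous-time Markov chain on $[K]$ that jumps from $j$ to $k$ at rate $r_{jk}=a_k\big(Y_{jk}+\sum_ia_iY_{ik}\big)$. Set $p=(a+q)/A$.
\item Independently draw a \emph{proposal} $J^t\sim p$, a fair bit $\xi^t$, and a uniform $\omega^t\in[0,1]$.
\item With probability $\rho$, independently draw a \emph{ticket} naming a uniformly random arm. If there is a ticket and no trial is open, open a trial with that arm as \emph{challenger} and with score $0$.
\item If no trial is open, play $J^t$. If a trial with challenger $b$ is open, play $J^t$ when $\xi^t=0$ and $b$ when $\xi^t=1$, and add
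\[
x^t_b=\Ind{\xi^t=0,\ \omega^t\le\ell^t_{J^t}}-\Ind{\xi^t=1,\ \omega^t\le\ell^t_b}
\]
to the score. Then close the trial if its score is at most $0$ or equals $B$.
\item Set $\hl_j=2\ell^t_j\,\Ind{J^t=j,\ \xi^t=0}/p_j$. Give payoff $\ip{u_i,\hl}$ to account $i$ and payoff $\ip{v_{ik},\hl}$ to account $(i,k)$, where
\[
u_i=\frac{a_i}A(e_i-q),\qquad v_{ik}=\frac{a_k}A\big[a_i(q-e_k)+q_i(e_i-e_k)\big].
\]
\end{enumerate}
\end{framed}

Account $i$ bets that arm $i$ is worse than the reference distribution $q$, and the weight $a_i$ falls as this account grows. The accounts $(i,k)$ bet in favor of arm $k$ and determine $q$. Section~\ref{sec:analysis} verifies that all steps are well defined.

\paragraph{Main results}
We begin with the lower bounds. They apply to all randomized algorithms, even those that know $S$ and $\Delta$. Below, $c$ and $C_0$ are positive absolute constants.

\begin{theorem}\label{thm:trade}
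Let $K\ge3$, $\Delta\le1/8$, $T\ge C_0/\Delta^2$ and $1/\Delta\le R\le\sqrt T$. There is an i.i.d.\ instance in $\cE(1,\Delta)$ with two optimal arms such that every algorithm with regret at most $R$ on it has, on some instance in $\cE(3,\Delta)$,
\[
\Reg^T\ge\frac c{\log T}\Big(\frac T{R\Delta^2}\Big)^{1/3}.
\]
\end{theorem}

Any polylogarithmic guarantee for tied i.i.d.\ instances therefore forces regret $\widetilde\Omega(T^{1/3})$ after two changes. Giving up that guarantee lowers the exponent only to $1/4$.

\begin{theorem}\label{thm:minimax}
Let $K\ge3$, $\Delta\le1/8$ and $3\le S\le(T\Delta^2)^{1/5}$. Every algorithm has, on some instance in $\cE(S,\Delta)$,
\[
\Reg^T\ge\frac{c\,S^{3/4}T^{1/4}}{\sqrt\Delta\,(\log T)^{3/4}} .
\]
\end{theorem}

Next we state the guarantees of our algorithm.

\begin{theorem}\label{thm:upper}
Algorithm~1 satisfies the following bounds simultaneously.
\begin{enumerate}
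\item[(a)] In the adversarial setting, $\Reg^T\le\rho T+O(\sqrt{KT\log T})$.
\item[(b)] On every piecewise-stationary instance in which some arm is optimal in all segments, $\Reg^T\le\rho T+O\big(1+\sum_sG_s\log T\big)$.
\item[(c)] On every piecewise-stationary instance,
\[
\Reg^T\le\rho T+1+\sum_sO\Big(\sqrt{BG_s\log T}+\frac{KG_s\log T}{\rho B}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For $R\in(0,T]$, set $\rho=R/T$, $B^*=K\big(\frac{\log T}{\Delta\rho^2}\big)^{1/3}$ and $B=\lceil\min\{B^*,\frac1{2\rho}\}\rceil$. Then Algorithm~1 has regret $O(R+K\log T/\Delta)$ on $\cE(1,\Delta)$. For every $S$, its regret on $\cE(S,\Delta)$ is
\[
O\Big(R+SK\Big(\frac{T\log^2T}{R\Delta^2}\Big)^{1/3}+\frac{SK^2\log T}\Delta\Big).
\]
In particular, the minimax regret on $\cE(S,\Delta)$ is $O\big((SK)^{3/4}T^{1/4}\sqrt{\log T/\Delta}+SK^2\log T/\Delta\big)$.
\end{corollary}

For fixed $K$ and up to logarithmic factors, this matches Theorem~\ref{thm:minimax} on its whole range. It matches Theorem~\ref{thm:trade} for every $R$ up to the minimax value $T^{1/4}/\sqrt\Delta$. The choice $R=1$ gives a BOBW algorithm with i.i.d.\ regret $O(1+G_1\log T)$, whatever the number of optimal arms, and with regret $\widetilde O(T^{1/3})$ for fixed $S$, $K$ and $\Delta$. If $\Delta$ is unknown, tuning $B$ with $\Delta=1$ leaves the dependence on $T$ unchanged.

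\paragraph{Uniqueness and FTRL}
Two further statements put these rates in context. The first confirms that the lower bounds are caused by ties. It serves only as a comparison, and we have not optimized its dependence on $S$, $K$ or $\Delta$.

\begin{proposition}\label{prop:unique}
Given $S$ and $\Delta$, a variant of Algorithm~1 has regret $O(SK^2\log T/\Delta^2)$ on all instances in $\cE(S,\Delta)$ that satisfy uniqueness. It also satisfies parts (a) and (b) of Theorem~\ref{thm:upper} with $O(K\log T)$ in place of $\rho T$.
\end{proposition}

The second shows that a better analysis of the algorithms of \citet{jin} could not give part (b) or the rates of Corollary~\ref{cor}.

\begin{proposition}\label{prop:ftrl}
Fix $K\ge2$. Let all losses be $0$ in the first $\lceil T/2\rceil$ rounds. Afterwards, let arm 1 have loss $0$ and all other arms loss $1$. Algorithm~1 of \citet{jin} has regret $\Omega(\sqrt T)$ with $\beta$-Tsallis entropy for any fixed $\beta\in(0,1)$, and $\Omega(\sqrt{T/\log T})$ with log-barrier or Shannon entropy.
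\end{proposition}

\section{Analysis}\label{sec:analysis}

This section proves the three theorems and the corollary. The two propositions are proved in Appendix~\ref{app}.

\paragraph{The Hard Instances}
Let $\lambda=\log T$, which is at least $2$ under the hypotheses of both lower bounds. Set
\[
\eta=10^{-4},\qquad n_0=\Big\lceil\frac\eta{\Delta^2\lambda}\Big\rceil\le\frac1{\Delta^2},\qquad\epsilon=\sqrt{\frac\eta{L\lambda}},
\]
where the integer $L\in[n_0,T]$ is chosen later. Note that $\epsilon\le\Delta$. Cut the horizon into \emph{slots} of $L$ consecutive rounds, possibly with some rounds left over. An instance is specified by a sign $\sigma\in\{+1,-1\}$ and a set of slots called \emph{windows}. All losses are independent, with the following laws.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& Arm 1 & Arm 2 & Arm 3 & Other arms\\
\midrule
Outside windows & $1/2$ & $\mathrm{Ber}(1/2)$ & $\mathrm{Ber}(1/2+\Delta)$ & $1$\\
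Inside windows & $1/2$ & $\mathrm{Ber}(1/2+\sigma\epsilon)$ & $\mathrm{Ber}(1/2-2\Delta)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
An instance with at most $m$ windows belongs to $\cE(2m+1,\Delta)$. The instance with no window is the \emph{null instance}.

Let $k_\sigma$ be the better of arms 1 and 2 inside windows, and let $M$ count the window rounds with $i^t\ne k_\sigma$. Let $\Nin$ and $\Nout$ count the pulls of arm 3 inside and outside windows. Comparing the learner with $k_\sigma$ round by round and using $\epsilon\le\Delta$ gives
\begin{equation}\label{eq:lb}
\Reg^T\ge\epsilon\,\E M+\Delta\,\E\Nout-3\Delta\,\E\Nin .
\end{equation}

The law of the actions is unchanged if, in each slot, successive pulls of arm 3 read successive entries of an i.i.d.\ list. The \emph{short data} of a slot consist of its $L$ losses of arm 2 and the first $n_0-1$ entries of its list. Let $N_w$ be the number of pulls of arm 3 in slot $w$, and define
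\[
f_w=\min\{N_w/n_0,1\},\qquad F=\sum_{w\text{ a window}}f_w .
\]
Since $L\ge n_0$, we have $\Nin\le LF$. Also, $f_w$ is determined by the learner's random seed, the history before $w$, and the short data of $w$.

\begin{lemma}\label{lem:lr}
Let $P_0$ and $P_\sigma$ be the laws of the short data of a non-window and of a window, and let $Z=dP_\sigma/dP_0$. Then $\E_{P_0}Z^2\le1.007$, and every function $f$ with values in $[0,1]$ satisfies
\[
\E_{P_\sigma}f\le3\big(\E_{P_0}f+T^{-2}\big).
\]
\end{lemma}

\begin{proof}
A Bernoulli coordinate $x$ whose mean moves from $u\in[1/2,5/8]$ to $u+d$ contributes the factor $1+d(x-u)/(u(1-u))$ to $Z$. By $1+y\le e^y$ and Hoeffding's lemma, the $r$th moment of this factor under $P_0$ is at most $\exp(r^2d^2(64/15)^2/8)\le\exp(3r^2d^2)$. The sum of $d^2$ over all coordinates is $L\epsilon^2+9\Delta^2(n_0-1)\le10\eta/\lambda$. Hence
\[
\E_{P_0}Z^r\le\exp(0.003\,r^2/\lambda).
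\]
Taking $r=2$ proves the first claim. For $r=2\lambda$, H\"older's inequality gives $\E_{P_\sigma}f\le e^{0.006}(\E_{P_0}f)^{1-1/r}$. Finally, $y^{1-1/r}\le e(y+e^{-r})$ for all $y\ge0$, as one sees by treating $y\ge e^{-r}$ and $y<e^{-r}$ separately.
\end{proof}

To bound $M$ from below we use a \emph{surrogate run}. It has the same seed and data as the real run, except that entries $n_0,n_0+1,\dots$ of each window's list are redrawn from $\mathrm{Ber}(1/2+\Delta)$. The two runs coincide unless $f_w=1$ for some window, and this event has probability at most $\E F$. The surrogate run depends on the instance only through the short data of the slots.

We will use the following consequence. Suppose that $\sigma$ is uniform and that, given either sign, the likelihood ratio of all short data with respect to the null instance has second moment at most $1.01$ under the null. Each of the two laws is then within total variation distance $0.05$ of the null law, so they are within $0.1$ of each other. Since $k_{+1}\ne k_{-1}$, for every fixed round $t$,
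\begin{equation}\label{eq:test}
\Pr[\text{the surrogate run does not play }k_\sigma\text{ in round }t]\ge0.45 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Choose $L=\big\lfloor(\eta Tn_0/(R\sqrt\lambda))^{2/3}\big\rfloor$. We have $L\le T$ because $n_0/R\le1/\Delta\le\sqrt T$. Since $R\le\sqrt T$, the condition $L\ge n_0$ follows from $\eta^2T\ge n_0\lambda$. This holds for large $C_0$ because $n_0\lambda\le\lambda+\Delta^{-2}$.

Suppose that the regret on the null instance is at most $R$. Then arm 3 is pulled at most $R/\Delta$ times in expectation on that instance. There are at least $T/(2L)$ slots, so some slot $w$ has $\E_{\rm null}f_w\le2RL/(\Delta Tn_0)$.

Make $w$ the only window and draw $\sigma$ uniformly. The seed and the history before $w$ have the same law as on the null instance. Applying Lemma~\ref{lem:lr} conditionally on them and then averaging gives
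\[
\Delta\,\E F\le\frac{6RL}{Tn_0}+T^{-2}\le\frac{6\eta}{\sqrt{L\lambda}}+T^{-2}=0.06\,\epsilon+T^{-2}.
\]
By Lemma~\ref{lem:lr}, inequality \eqref{eq:test} applies, so $\E M\ge L(0.45-\E F)$. By \eqref{eq:lb}, the regret averaged over $\sigma$ is at least
\[
L(0.45\,\epsilon-4\Delta\,\E F)\ge L(0.21\,\epsilon-4T^{-2})\ge\epsilon L/5
\]
for large $C_0$. Finally, $\epsilon L=\sqrt{\eta L/\lambda}=\Omega\big((Tn_0/(R\lambda^2))^{1/3}\big)$ and $n_0\ge\eta/(\Delta^2\lambda)$.
\end{proof}

With many windows, a learner that finds one of them might learn the sign or start to search harder for the others. We choose $L$ so that searching costs more than it earns, whatever has been observed before.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Set
\[
m=\Big\lfloor\frac{S-1}2\Big\rfloor\in\Big[\frac S4,\frac S2\Big],\qquad L=\Big\lfloor\sqrt{\frac{Tn_0}{24m}}\Big\rfloor,\qquad n=\Big\lfloor\frac T{mL}\Big\rfloor .
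\]
From $T\ge S^5/\Delta^2\ge32m^5n_0$ we get $L\ge m^2n_0$. Also $T/(mL)\ge24L/n_0\ge24$. Consequently
\begin{equation}\label{eq:params}
\epsilon m\le\Delta,\qquad nn_0\ge12L,\qquad n\ge m .
\end{equation}
Group the first $mn$ slots into $m$ blocks of $n$ consecutive slots. Independently for each block, leave it \emph{empty} with probability $1/2$, and otherwise make one uniformly chosen slot a window. Draw a single uniform sign $\sigma$ independently. All expectations below include this prior.

\emph{The cost of searching.} Fix a slot $w$. The sign, the seed and the history before $w$ have the same joint law given that $w$ is a window as given that its block is empty. Lemma~\ref{lem:lr} therefore gives
\[
\E F=\sum_w\frac{\E[f_w\mid w\text{ is a window}]}{2n}\le\frac3{2n}\sum_w\big(\E[f_w\mid\text{block of $w$ empty}]+T^{-2}\big).
\]
Moreover, $\E\Nout\ge\frac{n_0}2\sum_w\E[f_w\mid\text{block of $w$ empty}]$. Using \eqref{eq:params} and $mL\le T/24$, we obtain
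\begin{equation}\label{eq:search}
4L\,\E F\le\frac{12L}{nn_0}\E\Nout+\frac{6mL}{T^2}\le\E\Nout+\frac1T .
\end{equation}

\emph{The sign stays hidden.} Condition on $w$ being a window and on $\sigma$. Write $Z_{w'}$ for the ratio of Lemma~\ref{lem:lr} evaluated on slot $w'$. The likelihood ratio of all short data with respect to the null instance is
\[
Z_w\prod_{\text{blocks }\mathcal B\not\ni w}\Big(\frac12+\frac1{2n}\sum_{w'\in\mathcal B}Z_{w'}\Big).
\]
Under the null, the $Z_{w'}$ are independent with mean $1$ and variance at most $0.007$. Since $m\le n$, the second moment of the product is at most $1.007\,(1+\frac{0.007}{4n})^m\le1.01$. Thus \eqref{eq:test} holds conditionally on $w$ being a window. The number of window rounds has mean $mL/2$ and never exceeds $mL$, so
\[
\E M\ge mL(1/5-\E F).
\]

\emph{Conclusion.} Insert this bound, \eqref{eq:search} and $\Nin\le LF$ into \eqref{eq:lb}. The regret averaged over the prior is at least
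\[
\frac{\epsilon mL}5+(\Delta-\epsilon m)L\,\E F-\frac\Delta T\ge\frac{\epsilon mL}{10}.
\]
Here we used \eqref{eq:params}, $\epsilon mL\ge0.01/\sqrt\lambda$ and $T\ge64\cdot3^5$. Finally, $\epsilon mL=m\sqrt{\eta L/\lambda}=\Omega\big(m^{3/4}(Tn_0)^{1/4}/\sqrt\lambda\big)$ and $n_0\ge\eta/(\Delta^2\lambda)$.
\end{proof}

\paragraph{Regret of the Proposals}
We turn to Algorithm~1 and first check that it is well defined. The left side of the equation in Step 1 is decreasing in $A$, exceeds $1$ at $A=1$, and tends to $0$. So there is a unique solution, and it satisfies
\begin{equation}\label{eq:A}
0<a_i<1,\qquad A=1+\sum_ia_i,\qquad X_ia_i/A=1-a_i .
\end{equation}
In particular, $p$ is a positive probability vector. The rates in Step 2 are positive, so $q$ exists, and its stationarity gives
\begin{equation}\label{eq:balance}
A\sum_{i,k}Y_{ik}v_{ik}=\sum_{j,k}q_jr_{jk}(e_j-e_k)=0 .
\end{equation}

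Let $g$ be either $u_i$ or $v_{ik}$, and put $\pi_i=\min\{p_i,1-p_i\}$. We have
\[
u_i=\frac{a_i}Ae_i-\frac{a_i}Aq,\qquad v_{ik}=\frac{a_k}A(a_iq+q_ie_i)-\frac{a_k}A(a_i+q_i)e_k .
\]
In both differences, the two vectors are nonnegative, are at most $2p$ coordinatewise, and have the same total mass, which is at most $p_i$. Hence $|g_j|\le2p_j$, $\sum_jg_j=0$ and $\|g\|_1\le2p_i$. It also follows that $\|g\|_1\le2\sum_{j\ne i}|g_j|\le4(1-p_i)$. Therefore
\begin{equation}\label{eq:moments}
|\ip{g,\hl}|\le4,\qquad\ip{g,\mu^t}\le\tfrac12\|g\|_1\le2\pi_i,\qquad\E^t\ip{g,\hl}^2\le2\sum_j\frac{g_j^2}{p_j}\le4\|g\|_1\le16\pi_i .
\end{equation}
The first inequality shows that all payoffs are admissible. Note also that $\E^t\hl=\mu^t$.

Fix $k=i^\star$ and let $\Lambda=\log(T^3|\cD|)=O(\log T)$. Define
\[
\Reg_0=\E\sum_t\big(\ell^t_{J^t}-\ell^t_k\big),\qquad z^t_i=\ip{u^t_i+v^t_{ik},\mu^t}.
\]

\begin{lemma}\label{lem:base}
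The following hold in the adversarial setting.
\begin{enumerate}
\item[(i)] $\Reg_0\le1+\E\sum_t\sum_iz^t_i$.
\item[(ii)] $z^t_i\le0$ whenever $i\in\arg\min_j\mu^t_j$.
\item[(iii)] For every arm $i$ and fixed interval $I$, $\;\E\sum_{t\in I}z^t_i\le24\sqrt{\Lambda\,\E\sum_{t\in I}\pi^t_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:A}, $\sum_iu_i=p-q$ and $\sum_iv_{ik}=a_k(q-e_k)$. Hence
\[
\ip{p-e_k,\mu^t}=\sum_iz^t_i-(1-a_k)\ip{e_k-q,\mu^t}.
\]
Again by \eqref{eq:A}, the wealth of account $k$ changes by $X_k\ip{u_k,\hl}=(1-a_k)\ip{e_k-q,\hl}$. The subtracted term is thus the conditional mean of this change. The wealth starts at $1$ and stays positive, so summing over $t$ proves (i).

(ii) With the distribution $\nu=a_ke_k+(1-a_k)q$, we have
\[
u_i+v_{ik}=\frac{a_i}A(e_i-\nu)+\frac{a_kq_i}A(e_i-e_k).
\]
Both terms have a nonpositive inner product with $\mu^t$ when $i$ minimizes $\mu^t$.

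(iii) The computation in (i) shows that the expected wealth of any single-arm account grows by at most $1$ per round. By \eqref{eq:balance}, the total wealth of the pair accounts always equals $K^2$. So every account has expected wealth at most $T^2$ at all times.

Consider account $i$ or account $(i,k)$, with payoffs $y^t$, and its bettor $(\min I,\delta)$. Jensen's inequality, applied to this bettor's wealth at the end of $I$, gives $\E\sum_{t\in I}\log(1+\delta y^t)\le\Lambda$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, apply \eqref{eq:moments}, and add the inequalities for the two accounts. With $\Pi=\E\sum_{t\in I}\pi^t_i$, we get
\[
\E\sum_{t\in I}z^t_i\le\frac{2\Lambda}\delta+32\,\delta\,\Pi\qquad\text{for all }\delta\in\cD .
\]
If $\Pi\ge4\Lambda$, then $\delta^*=\sqrt{\Lambda/(16\Pi)}$ lies in $[\frac1{8T},\frac18]$, and choosing $\delta\in\cD\cap(\delta^*/2,\delta^*]$ proves the claim. If $\Pi<4\Lambda$, then \eqref{eq:moments} bounds the sum directly by $4\Pi\le8\sqrt{\Lambda\Pi}$.
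\end{proof}

For a piecewise-stationary instance, let $n_{s,i}=\E\sum_{t\in I_s}p^t_i$. Let $Q_s=\sum_i\Delta_{s,i}n_{s,i}$, which is the regret of the proposals in segment $s$ against an optimal arm of that segment. Lemma~\ref{lem:base} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:split}
\Reg_0\le1+24\sum_s\sum_{i\in V_s}\sqrt{\Lambda n_{s,i}}\le1+24\sum_s\sqrt{\Lambda G_sQ_s}.
\end{equation}
If one arm is optimal throughout, then $\Reg_0=\sum_sQ_s$, and \eqref{eq:split} is a self-bounding inequality. In general, $\sum_sQ_s$ can be much larger than $\Reg_0$. The trials supply the missing negative term.

\paragraph{Negative Regret from Trials}
Consider a round with an open trial whose challenger is $b$. Averaged over $\xi^t$ and $\omega^t$, both the saving $\ell^t_{J^t}-\ell^t_{i^t}$ and the increment $x^t_b$ equal $(\ell^t_{J^t}-\ell^t_b)/2$. Let $\Sigma$ be the sum of the final scores of all trials, including one that is still open at the end. Then, even in the adversarial setting,
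\begin{equation}\label{eq:score}
\Reg^T=\Reg_0-\E\Sigma .
\end{equation}
Every final score is at least $-1$, so $\E\Sigma\ge-\rho T$. The next lemma counts the trials that reach the target.

\begin{lemma}\label{lem:trial}
Fix any array $x^t_b\in\{-1,0,1\}$ with $t\in[n]$ and $b\in[K]$. Run the trials on it with $\rho(B-1)\le1/2$, so that only the tickets are random. For any disjoint intervals $I_s\subseteq[n]$ and any arms $b_s$,
\[
\E\Sigma\ge-\rho n+\frac{\rho B}{2K}\sum_s\Big(\sum_{t\in I_s}x^t_{b_s}-B+1\Big)_+ .
\]
\end{lemma}

\begin{proof}
The array determines the course of the hypothetical trial $(t,b)$ that is opened in round $t$ with challenger $b$.

We first show that a trial is rarely open. Fix $t$ and $b$, and consider the hypothetical trials $(t',b)$ with $t'<t$ that are still open at the start of round $t$. Their scores lie in $\{1,\dots,B-1\}$. These scores are distinct, because for $t'<t''$ their difference is the score of $(t',b)$ at the start of round $t''$, which is positive. So there are at most $B-1$ such trials for each $b$. Each particular ticket arrives with probability $\rho/K$. By a union bound, a real trial is open at the start of round $t$ with probability at most $\rho(B-1)\le1/2$. The ticket of round $t$ is independent of this event. Hence every hypothetical trial is really opened with probability at least $\rho/(2K)$.

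We next count hypothetical trials that reach $B$. Write $I_s=[t_1,t_2]$ and $W_t=\sum_{\tau=t_1}^tx^\tau_{b_s}$, with $W_{t_1-1}=0$. For each integer $y$ with $0\le y\le W_{t_2}-B$, let $t$ be the last index in $[t_1-1,t_2]$ with $W_t\le y$. Then $t<t_2$ and $W_t=y$. The trial $(t+1,b_s)$ keeps a positive score and reaches $B$ by round $t_2$. Different values of $y$ give different trials. So at least $(W_{t_2}-B+1)_+$ hypothetical trials starting in $I_s$ reach $B$.

Each of these contributes $B$ if it is opened. Every other opened trial contributes at least $-1$, and the expected number of tickets is $\rho n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:score}, $\Reg^T\le\Reg_0+\rho T$.

For (a), Lemma~\ref{lem:base} with $I=[T]$ and the Cauchy--Schwarz inequality give $\Reg_0\le1+24\sqrt{\Lambda KT}$.

For (b), we have $\Reg_0=\sum_sQ_s$. By \eqref{eq:split} and the AM--GM inequality, $\Reg_0\le1+\frac12\Reg_0+288\Lambda\sum_sG_s$.

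For (c), note that Step 6 uses only $\ell^t_{J^t}$ in rounds with $\xi^t=0$, and this loss is observed whether or not a trial is open. In the piecewise-stationary setting the losses do not react to the learner. The proposals and the whole array $(x^t_b)$ are therefore independent of the tickets. Apply Lemma~\ref{lem:trial} conditionally on them, with $b_s$ an optimal arm of segment $s$. Since $\E\sum_{t\in I_s}x^t_{b_s}=Q_s/2$, Jensen's inequality, \eqref{eq:split} and \eqref{eq:score} give
\[
\Reg^T\le1+\rho T+\sum_s\Big[24\sqrt{\Lambda G_sQ_s}-\frac{\rho B}{4K}(Q_s-2B)_+\Big].
\]
Use $\sqrt{Q_s}\le\sqrt{2B}+\sqrt{(Q_s-2B)_+}$ and the AM--GM inequality. Each bracket is then at most $24\sqrt{2B\Lambda G_s}+576K\Lambda G_s/(\rho B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $G_s\le K/\Delta$ and $\rho(B-1)\le1/2$. The first claim follows from part (b). For the second, $B^*\ge1$ gives $B\le2B^*$, and also $\frac1{\rho B}\le\frac1{\rho B^*}+2$. Substitute these bounds in part (c). For the last claim take $R=(SK)^{3/4}T^{1/4}\sqrt{\log T/\Delta}$; the bound is trivial if this exceeds $T$.
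\end{proof}

\section{Conclusions}

Multiple optimal arms are harmless for i.i.d.\ losses, but two change points give them a polynomial price. The minimax exponent is $1/4$, and it is $1/3$ for algorithms that keep logarithmic i.i.d.\ regret. Both exponents are attained together with a nearly optimal adversarial guarantee.

Several questions remain open:
(1) the exact logarithmic factors and the dependence on $K$;
(2) the minimax rate for $S>(T\Delta^2)^{1/5}$;
(3) whether the factor $\sqrt{\log T}$ in our adversarial bound can be removed; and
(4) whether our guarantees can be combined with those of \citet{jin} for the general self-bounding regime, which we have not analyzed.

\appendix
\section{Proofs for the Results on Uniqueness and FTRL}\label{app}

\subsection{Proof of Proposition~\ref{prop:unique}}

Let $\kappa=\Delta/(16S)$. Generate the proposals as before, but run a separate copy of Steps 4 and 5 for each arm $i$ and each integer $r\ge0$. Copy $(i,r)$ handles the rounds in which $i$ is proposed for the $h$th time, for $2^r\le h<2^{r+1}$. It uses $\rho_r=2^{-r}$ and $B_r=\lceil\kappa2^r\rceil$. Thus $\rho_r(B_r-1)\le\kappa\le1/2$ and $\rho_rB_r\ge\kappa$.

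The active copy does not depend on $\xi^t$ or $\omega^t$, so \eqref{eq:score} still holds. Each copy receives at most one ticket in expectation. Hence $\Reg^T\le\Reg_0+K(1+\log_2T)$, which gives parts (a) and (b).

Now assume uniqueness. We may also assume $\Reg_0\ge0$, since otherwise the last inequality suffices. With $k=i^\star$, put
\[
N=\sum_s\sum_{i\ne k}n_{s,i},\qquad Q'=\sum_s\sum_{i\ne k}\Delta_{s,i}n_{s,i}.
\]
Apply Lemma~\ref{lem:base} with $I=[T]$, using $\pi_k\le\sum_{i\ne k}p_i$ and $\pi_i\le p_i$ for $i\ne k$. This gives
\[
\Reg_0\le1+48\sqrt{K\Lambda N}.
\]
Uniqueness implies $\Delta_{s,i}+\Delta_{s,k}\ge\Delta$ for all $i\ne k$, and this is the only place where it is used. Since $\Reg_0=\sum_s\sum_{i\ne k}(\Delta_{s,i}-\Delta_{s,k})n_{s,i}$, we get $2Q'\ge2Q'-\Reg_0\ge\Delta N$.

Condition on the proposals and the array $(x^t_b)$, which are independent of the tickets. Apply Lemma~\ref{lem:trial} to each copy, with its rounds divided according to the segments and with $b_s$ optimal in segment $s$. Keep the nonnegative terms only for $i\ne k$. If arm $i$ is proposed $N_i$ times, its nonempty copies satisfy $\sum_r(B_r-1)\le2\kappa N_i$. Taking expectations gives
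\[
\E\Sigma+K(1+\log_2T)\ge\frac\kappa{2K}\Big(\frac{Q'}2-2\kappa SN\Big)\ge\frac{\Delta^2N}{256SK}.
\]
By \eqref{eq:score} and the AM--GM inequality,
\[
\Reg^T\le1+K(1+\log_2T)+48\sqrt{K\Lambda N}-\frac{\Delta^2N}{256SK}=O\Big(\frac{SK^2\log T}{\Delta^2}\Big).
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:ftrl}}

The algorithm of \citet{jin} plays the distribution $p^t$ that minimizes
\[
\ip{p,\widehat L^t}+\sum_i\big(\gamma^t_i\psi(p_i)-C_{\log}\log p_i\big),\qquad\gamma^t_i=\theta\Big(1+\sum_{\tau<t}\max\{p^\tau_i,1/T\}^{1-2\alpha}\Big)^{1/2}.
\]
Here $\widehat L^t_i=\sum_{\tau<t}\ell^\tau_i\Ind{i^\tau=i}/p^\tau_i$, $C_{\log}\ge0$ and $\alpha\in[0,1]$. For all three regularizers, $\psi'$ is negative and strictly increasing on $(0,1)$. The parameter $\theta$ equals $\sqrt{(1-\beta)/\beta}$ for Tsallis entropy and $1/\sqrt{\log T}$ otherwise. It therefore suffices to prove a lower bound of $\Omega(\theta\sqrt T)$. Constants in this proof may depend on $K$ and $\psi$.

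Let $t_0=\lceil T/2\rceil$. By symmetry, $p^t$ is uniform for $t\le t_0+1$, and all $\gamma_i^{t_0+1}$ have a common value $\gamma=\Theta(\theta\sqrt T)$. For large $T$ we have $\theta^2\le\gamma\le T/3$. We claim that, for a small constant $c_1\in(0,1)$, all coordinates of $p^t$ are at least $1/(2K)$ whenever $t\le t_0+c_1\gamma$.

Suppose that the claim first fails in round $t$. The claim for the earlier rounds gives, for every arm $j$, $0\le\widehat L^t_j\le2Kc_1\gamma$ and $0\le(\gamma^t_j)^2-\gamma^2\le2K\theta^2c_1\gamma$. The second bound implies $\gamma\le\gamma^t_j\le(1+Kc_1)\gamma$.

Choose $i$ with $p^t_i<1/(2K)$ and $j$ with $p^t_j\ge1/K$. In the first-order optimality condition, the extra log-barrier contributes $C_{\log}(1/p^t_i-1/p^t_j)\ge0$. Hence
\[
2Kc_1\gamma\ge\widehat L^t_i-\widehat L^t_j\ge\gamma^t_j\psi'(p^t_j)-\gamma^t_i\psi'(p^t_i)\ge\gamma\Big[(1+Kc_1)\psi'\big(\tfrac1K\big)-\psi'\big(\tfrac1{2K}\big)\Big].
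\]
As $c_1\to0$, the bracket tends to a positive constant. So this inequality is impossible for small $c_1$, which proves the claim.

In each of the $\lfloor c_1\gamma\rfloor$ rounds after $t_0$, the learner thus plays an arm other than arm 1 with probability at least $(K-1)/(2K)\ge1/4$. Arm 1 has total loss $0$, so $\Reg^T\ge\lfloor c_1\gamma\rfloor/4=\Omega(\theta\sqrt T)$.\qed

\end{document}
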